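# Why Does Paired Variance Set the Label Cost? A Short Proof by Betting

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the most accurate of several fixed classifiers takes many labels when their accuracies are close. Zhang, Wen, Li and Chen (2026) show that the leading cost is twice the largest ratio of paired variance to squared accuracy gap. Their theorem consists of an information lower bound, a local expansion and a matching pilot-then-confirm procedure. We give a short, self-contained proof of all three parts. One importance-weighted score drives the argument. Reweighting the label law by this score produces a hard alternative. Betting on it shows that no alternative is much harder, and repeating the bet confirms the best candidate. The proof needs no localization of optimizers, variance confidence bounds or checkpoint schedule. It also gives an explicit error term at every gap.

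## 1 Introduction

Suppose that several classifiers have already made their predictions and that true labels must be bought. Two classifiers that usually agree are cheap to compare, because their common errors cancel. Two classifiers with nearly equal accuracy are expensive to compare. Theorem 2 of Zhang et al. (2026), *Shared-label information and local allocation*, makes this tradeoff precise. It is the main theoretical result of their paper. Their other main-text theorem, a short posterior stopping bound, is independent of it.

The original proof treats information and confirmation separately. For information, it locates the minimizer of a constrained divergence, shows that the constraint is active, and expands around it. For confirmation, it builds confidence bounds for variances, inserts them into Bernstein radii at geometric checkpoints, and proves uniform integrability of the stopping time.

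We replace both arguments with one calculation. A bounded score with small mean $\Delta$ and variance $V$ supports a bet whose logarithm grows by about $\Delta^2/(2V)$ per label. This growth rate bounds the available information from below. It also bounds the time to confirmation from above. An explicit alternative shows that the rate is sharp.

The theorem asserts that a matching pilot-then-confirm procedure exists. Our procedure keeps the single pilot and variance-based allocation of Zhang et al., but has a different confirmation rule. We do not reanalyze their rule. The tools are known ones. In particular, the pairing of a reweighting with a bet appears for a single stream in Ram and Ramdas (2026). Appendices A–D contain all proofs, and Appendix E gives the source of each idea.

## 2 Shared labels as bets

### 2.1 The selection problem

There are finitely many classes and $S$ strata, with known weights $w_s>0$ summing to one. Each of $K\ge2$ candidates $a$ predicts a fixed class $p_{sa}$ in stratum $s$. Any two candidates differ in at least one stratum. A *law* $\theta=(\theta_s)_s$ lists class probabilities for every stratum, and $\Theta$ is the set of all laws. Querying stratum $s$ returns an independent label from $\theta_s$. The accuracy of $a$ is $A_a(\theta)=\sum_s w_s\theta_{s,p_{sa}}$.

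A strategy chooses strata using past labels and private randomness. It stops after $\tau$ labels and returns a candidate. Fix $0<\delta<1/2$ and put $L=\log(1/\delta)$. The strategy is *uniformly $\delta$-correct* if, at every law with a unique best candidate, it stops almost surely and errs with probability at most $\delta$.

Let $\theta$ have unique best candidate $*$. Each *rival* $a\ne *$ has gap $\Delta_a=A_*(\theta)-A_a(\theta)$, and $\Delta_{\min}$ is the smallest gap. Let $\operatorname{Alt}(\theta)$ contain the laws with a unique best candidate other than $*$. An *allocation* $q$ is a probability vector on the strata. With $0\cdot\infty=0$, define

$$
D_q(\theta,\lambda)=\sum_s q_s\operatorname{KL}(\theta_s\Vert\lambda_s),\qquad
I_a(\theta,q)=\inf_{\lambda:\,A_a(\lambda)\ge A_*(\lambda)}D_q(\theta,\lambda),
$$

$$
T(\theta,q)=\Big(\inf_{\lambda\in\operatorname{Alt}(\theta)}D_q(\theta,\lambda)\Big)^{-1},\qquad
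T^*(\theta)=\inf_q T(\theta,q).
$$

Write $g^{ab}(s,y)=\mathbf 1\{p_{sa}=y\}-\mathbf 1\{p_{sb}=y\}$, and let $v_{s,a}$ be the variance of $g^{*a}(s,y)$ when $y\sim\theta_s$. Fix a floor $0<\eta\le1/S$, and let $Q_\eta$ contain the allocations with every $q_s\ge\eta$. The paired variance and the variance objective are

$$
V_a(\theta,q)=\sum_s\frac{w_s^2v_{s,a}}{q_s},\qquad
H(\theta,q)=\max_{a\ne *}\frac{V_a(\theta,q)}{\Delta_a^2},\qquad
H_\eta(\theta)=\min_{q\in Q_\eta}H(\theta,q).
$$

### 2.2 One score for each comparison

Fix $q\in Q_\eta$. Let $\mathbb E_{\lambda,q}$ denote expectation when $s\sim q$ and then $y\sim\lambda_s$. The divergence between these joint distributions under $\theta$ and $\lambda$ is $D_q(\theta,\lambda)$. For any reference law $\xi\in\Theta$, define the *score*

$$
X^{ab}_{\xi,q}(s,y)=A_a(\xi)-A_b(\xi)+\frac{w_s}{q_s}\Big[g^{ab}(s,y)-\big(\xi_{s,p_{sa}}-\xi_{s,p_{sb}}\big)\Big].
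$$

Summing over strata shows that its mean does not depend on the reference:

$$
\mathbb E_{\lambda,q}X^{ab}_{\xi,q}=A_a(\lambda)-A_b(\lambda),\qquad |X^{ab}_{\xi,q}|\le B:=3/\eta. \tag{1}
$$

When the reference is the true law, the bracket is centered within each stratum. Thus

$$
X^{*a}_{\theta,q}=\Delta_a+Z,\qquad \mathbb E_{\theta,q}[Z\mid s]=0,\qquad \mathbb E_{\theta,q}Z^2=V_a(\theta,q),\qquad |Z|\le B. \tag{2}
$$

A poor reference can increase the variance, but it cannot create bias.

### 2.3 Estimate the allocation, then bet

**Pilot.** Query every stratum $\lceil\sqrt L\rceil$ times, and let $\hat\theta$ be the empirical law. If $\hat\theta$ has a unique best candidate, let $\hat q$ minimize $H(\hat\theta,\cdot)$ over $Q_\eta$. Otherwise let $\hat q$ be uniform.

**Confirmation.** Draw strata $s_1,s_2,\ldots$ independently from $\hat q$, and query fresh labels $y_1,y_2,\ldots$. Say that $a$ *beats* $b$ at time $n$ if

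$$
\prod_{i=1}^n\Big(1+\frac{X^{ab}_{\hat\theta,\hat q}(s_i,y_i)}{j}\Big)\ge\frac{Kj^2}{\delta}
\qquad\text{for some integer } j\ge2B. \tag{3}
$$

Stop as soon as one candidate beats all the others, and return it. Break ties by index.

The product is the wealth of a bettor who stakes the fraction $1/j$ on $a$ against $b$. It is at most $e^{nB/j}$, so only $j\le nB$ needs checking.

## 3 The label cost of a close choice

### 3.1 Bounds at every gap

**Theorem 1 (Information, variance and confirmation).** *Let $\theta$ be any law with a unique best candidate.*

*(a) Every uniformly $\delta$-correct strategy satisfies*

$$
\mathbb E_\theta\tau\ge\operatorname{kl}(1-\delta,\delta)\,T^*(\theta)
=\frac{\operatorname{kl}(1-\delta,\delta)}{\sup_q\inf_{\lambda\in\operatorname{Alt}(\theta)}D_q(\theta,\lambda)},
$$

*where $\operatorname{kl}(1-\delta,\delta)=(1-2\delta)\log\frac{1-\delta}{\delta}$ is the binary divergence.*

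*(b) For every $q\in Q_\eta$ and every rival $a$,*

$$
\left|\frac1{I_a(\theta,q)}-\frac{2V_a(\theta,q)}{\Delta_a^2}\right|\le\frac{16}{\eta\Delta_a},
\qquad
\big|T(\theta,q)-2H(\theta,q)\big|\le\frac{16}{\eta\Delta_{\min}}.
$$

*(c) The procedure of Section 2.3 is uniformly $\delta$-correct, and*

$$
\limsup_{\delta\downarrow0}\frac{\mathbb E_\theta\tau}{L}\le2H_\eta(\theta)+\frac{16}{\eta\Delta_{\min}}.
$$

Appendices A, B and C prove the three parts in order. No class probability needs to be positive, and no gap needs to be small. When variances stay away from zero, the main term grows like $\Delta_{\min}^{-2}$ and the error only like $\Delta_{\min}^{-1}$.

### 3.2 The small-gap limit

We use the local families of Zhang et al. Let $\theta^\varepsilon\to\theta^0$ as $\varepsilon\downarrow0$, with all class probabilities at least $b_0>0$. The same candidate $*$ is uniquely best for every $\varepsilon>0$. Rivals in a nonempty set $J$ have $\Delta_a=\kappa_a\varepsilon+O(\varepsilon^2)$ with $\kappa_a>0$. The other gaps stay bounded away from zero. Put

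$$
h(q)=\max_{a\in J}\frac{V_a(\theta^0,q)}{\kappa_a^2},\qquad
h_\eta=\min_{q\in Q_\eta}h(q),\qquad h_0=\inf_{q>0}h(q).
$$

**Theorem 2 (Local allocation and its attainment).**

*(a) As $\Delta_a\downarrow0$, we have $I_a=\Delta_a^2/(2V_a)+O(\Delta_a^3)$, uniformly over $q\in Q_\eta$ and laws with all class probabilities at least $b_0$.*

*(b) Along a local family, $\varepsilon^2T(\theta^\varepsilon,q)$ and $2\varepsilon^2H(\theta^\varepsilon,q)$ both converge to $2h(q)$, uniformly on $Q_\eta$. Hence $\varepsilon^2\inf_{Q_\eta}T(\theta^\varepsilon,\cdot)\to2h_\eta$. An allocation that minimizes either objective on $Q_\eta$ minimizes the other up to a factor $1+o(1)$.*

*(c) The procedure of Section 2.3 satisfies*

$$
\limsup_{\varepsilon\downarrow0}\ \limsup_{\delta\downarrow0}\ \frac{\mathbb E_{\theta^\varepsilon}\tau}{2H_\eta(\theta^\varepsilon)L}\le1.
$$

*(d) We have $\varepsilon^2T^*(\theta^\varepsilon)\to2h_0$. If $*$ disagrees in every stratum with some rival in $J$, then $h_\eta=h_0$ for all small $\eta$. Whenever $h_\eta=h_0$, the procedure attains the lower bound:*

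$$
\lim_{\varepsilon\downarrow0}\ \limsup_{\delta\downarrow0}\ \frac{\mathbb E_{\theta^\varepsilon}\tau}{\operatorname{kl}(1-\delta,\delta)\,T^*(\theta^\varepsilon)}=1.
$$

Appendix D deduces this from Theorem 1. Together, Theorem 1(a) and Theorem 2 give Theorem 2 of Zhang et al. in the precise form set out in their Appendix C. Part (c) has their sharp constant $1$. The first limit in (d) does not need their condition that every stratum separates a close pair.

## 4 Conclusion

Paired variance sets the label cost because it sets the growth rate of a small bet. That rate describes both what a label can reveal and how quickly a choice can be confirmed. Using the same bet for both purposes reduces the theorem to a quadratic bound on the logarithm and standard probability inequalities.

## A Bets and the information lower bound

### A.1 Tools

We quote two classical inequalities.

- **Ville (1939).** A nonnegative supermartingale starting at $1$ ever reaches $x>0$ with probability at most $1/x$.
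- **Hoeffding (1963).** A sum of $n$ independent variables in $[-1,1]$ falls at least $nz$ below its mean with probability at most $e^{-nz^2/2}$, for $z>0$.

For $0\le u<1$ and $x\ge-u$, we also use

$$
x-\log(1+x)=\int_0^x\frac{z\,dz}{1+z}\le\frac{x^2}{2(1-u)}. \tag{4}
$$

**Lemma 1 (Growth is at most information).** *If $\log f$ is bounded and $\mathbb E_Qf\le1$, then $\mathbb E_P\log f\le\operatorname{KL}(P\Vert Q)$.*

*Proof.* We may assume the divergence is finite. By Jensen's inequality,

$$
\mathbb E_P\log f-\operatorname{KL}(P\Vert Q)=\mathbb E_P\log\frac{f}{dP/dQ}\le\log\mathbb E_Qf\le0.\qquad\square
$$

**Lemma 2 (Growth of a small bet).** *Let $|X|\le B$ and $\mathbb EX=\mu>0$. If $j\ge2B+\mathbb EX^2/\mu$, then $\mathbb E\log(1+X/j)\ge\mu/(2j)$.*

*Proof.* Apply (4) with $u=B/j$, and use $\mathbb EX^2\le\mu(j-B)$:

$$
\mathbb E\log(1+X/j)\ge\frac\mu j-\frac{\mathbb EX^2}{2j(j-B)}\ge\frac{\mu}{2j}.\qquad\square
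$$

### A.2 Proof of Theorem 1(a)

We may assume $\mathbb E_\theta\tau<\infty$. Let $m_s$ be the expected number of queries to stratum $s$ under $\theta$, and fix $\lambda\in\operatorname{Alt}(\theta)$. We claim that

$$
\sum_sm_s\operatorname{KL}(\theta_s\Vert\lambda_s)\ge\operatorname{kl}(1-\delta,\delta). \tag{5}
$$

Assume the left side is finite. The strategy follows the same rules under both laws. The log-likelihood ratio of the entire run is therefore $\sum_{i\le\tau}\log(\theta_{s_iy_i}/\lambda_{s_iy_i})$, where $(s_i,y_i)$ is the $i$th query and its label. Under $\theta$, the terms are almost surely bounded. Both $s_i$ and the event $\{\tau\ge i\}$ are settled before $y_i$ is drawn. Taking expectations term by term identifies the left side of (5) with the divergence between the two distributions of the run.

Put $r=(1-\delta)/\delta>1$. Let $f=r$ if the strategy returns $*$, and $f=1/r$ otherwise. Correctness at the two laws gives

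$$
\mathbb E_\lambda f\le\delta r+(1-\delta)/r=1,\qquad \mathbb E_\theta\log f\ge(1-2\delta)\log r.
$$

Lemma 1 proves (5). Now divide by $\mathbb E_\theta\tau=\sum_sm_s$, take the infimum over $\lambda$, and note that $q_s=m_s/\mathbb E_\theta\tau$ is an allocation. $\square$

The same proof applies when only a subfamily of laws is allowed and $\operatorname{Alt}(\theta)$ is restricted to it.

## B Information and paired variance

We prove Theorem 1(b). Fix a rival $a$, and abbreviate $\Delta=\Delta_a$, $V=V_a$ and $I=I_a$. Let $X=\Delta+Z$ be the score in (2).

**A bet bounds the information from below.** Take $j=2B+(V+\Delta^2)/\Delta$. If $A_a(\lambda)\ge A_*(\lambda)$, then $\mathbb E_{\lambda,q}(1+X/j)\le1$ by (1). Lemmas 1 and 2 give $D_q(\theta,\lambda)\ge\Delta/(2j)$. Hence

$$
\frac1I\le\frac{2j}{\Delta}=\frac{2V}{\Delta^2}+2+\frac{4B}{\Delta}. \tag{6}
$$

**A reweighting bounds it from above.** Suppose $V>B\Delta$. Put $t=\Delta/V$, so that $tB<1$, and define

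$$
\lambda_{sy}=\theta_{sy}\big(1-tZ(s,y)\big).
$$

By (2), each $\lambda_s$ is a probability vector. By (1),

$$
A_*(\lambda)-A_a(\lambda)=\mathbb E_{\theta,q}\big[(\Delta+Z)(1-tZ)\big]=\Delta-tV=0.
$$

So $\lambda$ is feasible for $I$, and (4) gives

$$
I\le-\mathbb E_{\theta,q}\log(1-tZ)\le\frac{t^2V}{2(1-tB)}=\frac{\Delta^2}{2(V-B\Delta)}.
$$

Therefore

$$
\frac1I\ge\frac{2V}{\Delta^2}-\frac{2B}{\Delta}. \tag{7}
$$

If $V\le B\Delta$, then (7) holds trivially. Since $B=3/\eta$ and $\eta,\Delta\le1$, inequalities (6) and (7) prove the first claim.

**Passing to all rivals.** The second claim follows by taking maxima, once we know that $T=\max_{a\ne *}1/I_a$. Every law in $\operatorname{Alt}(\theta)$ is feasible for some $I_a$. Conversely, let $\lambda$ be feasible for some $I_a$. Then some $c\ne *$ has maximal accuracy under $\lambda$. Let $e^c$ be the law under which $c$ is always correct. Every other candidate has accuracy below one under $e^c$. Hence $(1-\zeta)\lambda+\zeta e^c\in\operatorname{Alt}(\theta)$ for $0<\zeta<1$. This mixing raises $D_q$ by at most $-\log(1-\zeta)$. Let $\zeta\downarrow0$. $\square$

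## C Correctness and cost of confirmation

We prove Theorem 1(c). Given the pilot, the confirmation observations are independent and identically distributed.

**Error probability.** Condition on the pilot. To be returned, a rival $a$ must beat $*$. By (1), the score of $a$ against $*$ has negative mean. For each $j\ge2B$, the product in (3) is thus a positive supermartingale starting at $1$. Ville's inequality and a union bound limit the error probability to

$$
\sum_{a\ne *}\sum_{j\ge2}\frac{\delta}{Kj^2}<\delta.
$$

**Cost given the pilot.** For $\xi\in\Theta$ and $q\in Q_\eta$, put

$$
F(\xi,q)=\max_{b\ne *}\frac{\mathbb E_{\theta,q}(X^{*b}_{\xi,q})^2}{\Delta_b^2}.
$$

The gaps here are those of the true law $\theta$. Write $X_b=X^{*b}_{\hat\theta,\hat q}$, and set

$$
j_b=\Big\lceil2B+\frac{\mathbb E_{\theta,\hat q}X_b^2}{\Delta_b}\Big\rceil,\qquad R=\max_{b\ne *}\frac{2j_b}{\Delta_b}.
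$$

For every pilot outcome,

$$
j_b\le R\le2F(\hat\theta,\hat q)+\frac{4B+2}{\Delta_{\min}}\le\bar R:=\frac{2(B+1)^2}{\Delta_{\min}^2}. \tag{8}
$$

The increments $\log(1+X_b/j_b)$ lie in $[-1,1]$. By Lemma 2, their mean is at least $1/R$.

Let $N$ count the confirmation labels, and put $x=L+\log(K\bar R^2)$. If $N>n$, then $*$ fails to beat some $b$ at time $n$. The first $n$ increments for that $b$ then sum to less than $x$. Fix $0<\gamma\le1$. For $n\ge(1+\gamma)Rx$, this sum is at least $n\gamma/(2R)$ below its mean. Hoeffding's inequality gives

$$
\Pr(N>n\mid\text{pilot})\le K\exp\big(-n\gamma^2/(8\bar R^2)\big).
$$

Summing over $n$ yields

$$
\mathbb E[N\mid\text{pilot}]\le(1+\gamma)Rx+1+8K\bar R^2/\gamma^2. \tag{9}
$$

In particular, the procedure stops almost surely, so it is uniformly $\delta$-correct.

**Averaging over the pilot.** The pilot costs $o(L)$ labels. Take expectations in (9), divide by $L$, and let $\delta\downarrow0$ and then $\gamma\downarrow0$. With (8), this gives

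$$
\limsup_{\delta\downarrow0}\frac{\mathbb E_\theta\tau}{L}\le2\limsup_{\delta\downarrow0}\mathbb E F(\hat\theta,\hat q)+\frac{4B+2}{\Delta_{\min}}. \tag{10}
$$

The law of large numbers gives $\hat\theta\to\theta$ in probability. For $\xi$ near $\theta$, the unique best candidate is still $*$. There, $H(\xi,q)$ and $F(\xi,q)$ are jointly continuous, and $q$ ranges over the compact set $Q_\eta$. Also $F(\theta,q)=H(\theta,q)+1$ by (2). Hence $H(\hat\theta,\cdot)$ and $F(\hat\theta,\cdot)-1$ both converge uniformly to $H(\theta,\cdot)$, in probability.

Since $\hat q$ minimizes the first function, $F(\hat\theta,\hat q)\to H_\eta(\theta)+1$ in probability. The function $F$ is bounded, so the expectations converge too. The right side of (10) equals

$$
2H_\eta(\theta)+2+\frac{4B+2}{\Delta_{\min}}\le2H_\eta(\theta)+\frac{16}{\eta\Delta_{\min}}.\qquad\square
$$

The argument is unchanged if $\hat q$ is computed with a relative optimization error that tends to zero with $\delta$.

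## D Passing to small gaps

We prove Theorem 2. Suppose $*$ and $a$ disagree in stratum $s$, and their predicted classes have probabilities $p,p'\ge b_0$. Then

$$
v_{s,a}=p+p'-(p-p')^2\ge2\min(p,p')\ge2b_0.
$$

Every rival disagrees with $*$ somewhere, so $V_a\ge v_0:=2b_0\min_sw_s^2>0$.

**Part (a).** Theorem 1(b) gives $1/I_a=(2V_a/\Delta_a^2)(1+\rho)$ with $|\rho|\le8\Delta_a/(\eta v_0)$. Take reciprocals.

**Part (b).** The ratio $\varepsilon^2/\Delta_a^2$ tends to $\kappa_a^{-2}$ for $a\in J$ and to zero otherwise. Each $V_a(\theta^\varepsilon,\cdot)$ converges uniformly on $Q_\eta$. Thus $\varepsilon^2H(\theta^\varepsilon,\cdot)\to h$ uniformly. By Theorem 1(b), $\varepsilon^2|T-2H|=O(\varepsilon)$ uniformly. The remaining claims follow because $h$ is bounded away from zero.

**Part (c).** We have $H_\eta\ge v_0/\Delta_{\min}^2$. By Theorem 1(c), the inner limit is at most $1+8\Delta_{\min}/(\eta v_0)$, which tends to one.

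**Part (d).** Take $\eta<1/S$. For any allocation $q$, the vector $q'_s=(1-S\eta)q_s+\eta$ lies in $Q_\eta$ and dominates $(1-S\eta)q$. The definitions of $T$ and $h$ therefore give

$$
(1-S\eta)\inf_{Q_\eta}T\le T^*\le\inf_{Q_\eta}T,\qquad (1-S\eta)h_\eta\le h_0\le h_\eta.
$$

Use part (b) to let $\varepsilon\downarrow0$, and then let $\eta\downarrow0$. This proves $\varepsilon^2T^*(\theta^\varepsilon)\to2h_0$.

Suppose $*$ disagrees in every stratum with some rival in $J$. Then $h(q)\ge v_0/(\max_{a\in J}\kappa_a^2\cdot\min_sq_s)$. So $h$ attains its infimum at a positive allocation, and $h_\eta=h_0$ once $Q_\eta$ contains that allocation.

Finally, if $h_\eta=h_0$, then $2H_\eta(\theta^\varepsilon)/T^*(\theta^\varepsilon)\to1$. Also $\operatorname{kl}(1-\delta,\delta)/L\to1$. Part (c) bounds the final ratio above by one in the limit, and Theorem 1(a) bounds it below by one. $\square$

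## E Related work

### E.1 Identification with a chosen design

The model, variance objective and local statements are those of Zhang et al. (2026). Appendix A.2 is the standard change-of-measure argument of Kaufmann et al. (2016) and Garivier and Kaufmann (2016), written as a bet. We claim no novelty for that step. The information game goes back to Chernoff (1959), and choosing a design from a short first stage goes back to Kiefer and Sacks (1963).

Track-and-Stop attains the exact characteristic time at a fixed gap (Garivier and Kaufmann, 2016), also in models with subpopulations (Russac et al., 2021). Degenne and Serré (2026) attain optimal identification rates in much more general models. These results are sharper than Theorem 1(c) at a fixed gap, but their algorithms keep relearning the allocation. Applying them here would still leave the variance expansion and the single-pilot procedure to be supplied.

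### E.2 Bets, reweightings and paired scores

Linear bets appear in the dual formula for mean-constrained divergence of Honda and Takemura (2010). The closest precursor of Appendix B is Ram and Ramdas (2026). They combine an affine reweighting with a linear bet to obtain an asymptotic quadratic expansion for one stream. Appendix B centers this construction within strata and states the result on the reciprocal scale. The additive bound then holds at every gap, so near and distant rivals need no separate divergence estimates.

The score is the augmented inverse-probability estimator of Robins et al. (1994). Betting on bounded and importance-weighted scores is developed by Waudby-Smith and Ramdas (2024) and Karampatziakis et al. (2021). Spreading the error budget over stakes is a discrete form of the method of mixtures (Robbins, 1970). Hait (2026) uses an augmented score to recover Neyman allocation in stratified paired comparisons. Zhou et al. (2026) connect labeling designs for small bets to the same allocation. The contribution of this note is the short route through these tools, in which Lemma 2 controls both the information and the stopping time.
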